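# For 0 < b ≤ 3, the decay $t^{-2b/3}$ of the ODE associated to FISTA is achieved by a coercive convex $C^s$ function on $\mathbb R^n$ if and only if $s<n$

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a friction parameter $0<b\le 3$, the values of a convex function with a minimizer converge along the Nesterov dynamics at the rate $O(t^{-2b/3})$. This rate is known to be achieved for the nonsmooth function $|x|$. We prove that, for $s\ge1$, it is achieved by some solution for some coercive convex $C^s$ function on $\mathbb R^n$ exactly when $s<n$. For $s\ge n$, every bounded solution has the rate $o(t^{-2b/3})$. For $s>n$ and $b<3$, the exponent for bounded solutions improves by an amount that depends only on $n$, $s$ and $b$.

## 1 Setting

Let $F:\mathbb R^n\to\mathbb R$ be a convex $C^1$ function which attains its minimum $F^*$. For $b\in(0,3]$ and $t\ge t_0>0$, consider
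$$\ddot x(t)+\frac bt\dot x(t)+\nabla F(x(t))=0.\tag{1}$$
Su, Boyd and Candès [13] introduced this equation as a model for Nesterov's method [11] and for FISTA [6]. By [3, 4], its solutions satisfy
$$F(x(t))-F^*=O(t^{-2b/3}).\tag{2}$$

The note [1], see also [2], shows that (2) is achieved when $F(x)=|x|$ and (1) is read as a differential inclusion. That example relies on the kink at the minimizer, and the known differentiable examples do not establish the same lower bound. The functions $|x|^\gamma$, $1<\gamma\le2$, give the larger exponent $2\gamma b/(\gamma+2)$ [4, 5]. For $b=3$, Ryu [12] recently obtained the lower bound $c/(t^2\log t)$ with a $C^1$ function on $\mathbb R^2$ whose gradient is not Hölder continuous.

We determine how smooth a function achieving (2) can be. For noninteger $s>1$, $C^s$ means that the derivatives of order $\lfloor s\rfloor$ are locally Hölder with exponent $s-\lfloor s\rfloor$.

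**Proposition 1.** *Let $n\geq1$.*

1. *If $1\le s<n$, there is a coercive convex $F\in C^s(\mathbb R^n)$, with a unique minimizer, such that for every $b\in(0,3]$ and $t_0>0$ some solution of (1) satisfies*
$$\limsup_{t\to\infty}t^{2b/3}\big(F(x(t))-F^*\big)=K_0\in(0,\infty).$$
*For each $r\in(0,1)$, the times at which $F(x(t))-F^*\ge rK_0t^{-2b/3}$ have asymptotic density $\sqrt{1-r}$. If $n\ge3$, the gradient of $F$ is globally Lipschitz.*

2. *Let $b\in(0,3]$. Suppose that $F\in C^n$, or that $n\ge2$ and $F\in C^{n-1}$ has locally Lipschitz derivatives of order $n-1$. Then every bounded solution satisfies $F(x(t))-F^*=o(t^{-2b/3})$.*

3. *Let $b\in(0,3)$ and $s>n$. There is $\delta=\delta(n,s,b)>0$ such that, if $F\in C^s$, every bounded solution satisfies $F(x(t))-F^*=O(t^{-2b/3-\delta})$.*

Thus, among coercive convex functions, (2) is achieved with a continuous gradient if and only if $n\ge2$, and with a Lipschitz gradient if and only if $n\ge3$. Solutions are automatically bounded when $F$ is coercive or $b=3$, but not in general [10]. The solution in the first point has specially chosen initial position and velocity. We make no claim about the discrete algorithm.

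The Lyapunov energy below is that of [1, 3, 4]. The idea of changing the long-time evolution of an energy by switching between fast oscillations comes from Hamiltonian dynamics [8], and our fixed point argument is a form of topological shadowing, as in [14]. Section 2 contains the lemmas, and Section 3 derives Proposition 1 from them.

## 2 Preliminaries

### 2.1 Notations and Lyapunov energy

We normalize $F^*=F(0)=0$ and set
$$\lambda=\frac{2b}3,\qquad W=F(x)+\frac12|\dot x|^2,\qquad D(x)=\langle\nabla F(x),x\rangle-F(x).$$
Convexity gives $D\ge0$ and
$$\langle\nabla F(x),z\rangle\le F(z)+D(x)\quad\text{for all }z.\tag{3}$$
Define
$$H(t)=t^\lambda\Big(F(x)+\frac12\Big|\dot x+\frac\lambda tx\Big|^2\Big)+\frac\lambda2\Big(1-\frac b3\Big)t^{\lambda-2}|x|^2 .$$

**Lemma 1.** *Along every solution,*
$$H'(t)=-\lambda t^{\lambda-1}D(x)-\lambda\Big(1-\frac{b^2}9\Big)t^{\lambda-3}|x|^2\le0.\tag{4}$$
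*If $b=3$, then $x(t)$ converges to a minimizer.*

*Proof.* Expand $H=t^\lambda W+\lambda t^{\lambda-1}\langle x,\dot x\rangle+\frac\lambda2(1+\frac b3)t^{\lambda-2}|x|^2$ and differentiate using (1). The terms in $|\dot x|^2$ and $\langle x,\dot x\rangle$ cancel, which gives (4).

The second assertion is due to Jang and Ryu [9], see also [7]. We recall the argument. The vector $t\dot x+2x$ is bounded, so $x$ is bounded. Its cluster points are minimizers. Given two of them, $z$ and $z'$, let $q=|x-z|^2-|x-z'|^2$. The energies $H$ centered at $z$ and $z'$ differ by $t\dot q+2q$, which therefore converges. Hence $q$ converges, and $z=z'$. ∎

The next two subsections are independent, and their notation is local.

### 2.2 A smooth function with slowly damped oscillations

Let $n\ge2$. After increasing $s$, we may assume $n-\frac12<s<n$. Fix $\sigma\in(s,n)$, then $\gamma\in(\sigma,n)$ so close to $n$ that $\kappa=n/\gamma-1$ satisfies
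$$5\kappa\le\min\Big(\frac1s-\frac1\sigma,\ \frac1\sigma-\frac1\gamma\Big).\tag{5}$$
The indices of coordinates and of the canonical vectors $e_j$ are read modulo $n$.

Let $\psi$ be smooth and convex, with $\psi=0$ on $(-\infty,1]$ and $\psi(r)=r-2$ for $r\ge3$. For $q>1$, let $\varphi_q$ be convex, smooth on $(0,\infty)$, equal to $r_+^q$ for $r\le1$, and affine for $r\ge2$. Set
$$\eta_k=e^{-k^2},\qquad a_k=\eta_k^{\gamma-1},\qquad g_j(r)=\sum_{k\ge1,\ k\equiv j\ (\mathrm{mod}\ n)}a_k\eta_k\,\psi(r/\eta_k),$$
and $\nu_i=e_i+\vartheta e_{i-1}+\vartheta^2(1,\dots,1)$. Our function is $F=G+G_0+\Phi$, where
$$G=\Big(\sum_jg_j(x_j)^2\Big)^{1/2},\qquad G_0=\sum_i\varphi_n(\langle\nu_i,x\rangle),$$
$$\Phi=\sum_j\varphi_\sigma(-x_j)+\sum_{i<j}\varphi_s(-x_i-x_j).$$
We write $U=G+G_0$. To choose $\vartheta$, put, for $j\not\equiv0$,
$$c_j=n\beta\sum_i\nu_{i,k}^{\,n-1}\nu_{i,k+j}>0,\qquad \beta=\int_0^1(2\tau-\tau^2)^{n-1}d\tau .$$
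These numbers do not depend on $k$. If $n\ge3$, then $c_{-1}\ge n\beta\vartheta$ and the other $c_j$ are $O(\vartheta^2)$. So for every $n\ge2$ we can fix $\vartheta>0$ with
$$c_{-1}\ge10\sum_{j\ne0,-1}c_j.\tag{6}$$

We call the terms $\varphi_\sigma$ *walls* and the terms $\varphi_s$ *mirrors*. The solution will bounce many times along the half-axis $e_k$, where $F$ is close to the linear function $a_kx_k$ and $D$ is small. Before the amplitude falls to $\eta_k$, a mirror redirects the motion along $e_{k+1}$. The slope is smaller there, so the amplitude becomes large again. The weak term $G_0$ makes it possible to aim the successive bounces.

**Lemma 2.** *$F$ is convex, coercive and $C^s$, and $0$ is its only minimizer. The gradients of $U$ and of each term of $\Phi$ are bounded. If $n\ge3$, the Hessian of $F$ is bounded.*

*Proof.* The Euclidean norm of a vector of nonnegative convex functions is convex. Also $F(x)>0=F(0)$ for $x\ne0$, which implies coercivity. As $r\downarrow0$,
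$$|g_j^{(m)}(r)|\le C_mr^{\gamma-m},\qquad g_j(r)\ge r^{\gamma+o(1)}.\tag{7}$$
For the upper bounds, only terms with $\eta_k<r$ contribute, and for $m\geq2$ only those with $r/3<\eta_k<r$. For the lower bound, keep the first term with $3\eta_k\le r$.

Since $2\gamma>n$, each $g_j^2$ is $C^n$. Thus $G$ is $C^n$ outside the negative orthant, on which it vanishes. By (7), its derivatives of order $m\le n$ are at most $d^{\gamma-m-o(1)}$ at distance $d\to0$ from that orthant. Since $s<\gamma$, this gives $G\in C^s$. Away from the orthant, the derivatives of orders $1,\dots,n$ are bounded, because the $g_j$ are eventually affine. The assertions for $G_0$ and $\Phi$ are immediate. ∎

**Scales.** Let $B_k=a_k\eta_{k-n}/k$. An energy $E$ is *admissible for $k$* if $B_{k+1}/4\le E\le2B_k$. To such a pair we associate
$$v=\sqrt{2E},\quad R=\frac E{a_k},\quad\theta=\frac{R^n}E,\quad p=E^{1/\sigma},\quad\mu=E^{1/s},\quad L=pE^{-3\kappa}.$$
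In this subsection $k$ is large, and $o(\cdot)$, $O(\cdot)$ refer to $k\to\infty$, uniformly in the other data. From the definitions and (5),
$$R=E^{1/\gamma+o(1)}=o(\eta_{k-n}),\quad \frac{\eta_k}R=O\big(ke^{-2(n-\gamma)k}\big),\quad\theta=E^{\kappa+o(1)},\quad L=o(\theta R).\tag{8}$$

The solution will be assembled from pieces which depend on parameters. Each parameter ranges over a compact interval and has a real *defect* $V$. We call the parameter *balanced* if

- $V>0$ implies that it is at the upper end of its interval, and
- $V<0$ implies that it is at the lower end.

Each piece below is assumed to start at a time at least $1/(2v)$, so its friction coefficient is $O(v)$. We measure time from the start of the piece.

**Bounces.** Let $k'\in\{k,k+1\}$, and let $E$ be admissible for $k$ and $k'$. Write $\theta'$ for the value of $\theta$ associated to $k'$. If $k'=k+1$, then $\theta=o(\theta')$. Set
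$$\ell=p/2\ \text{ if }k'=k,\qquad \ell=(\theta\theta'E)^{1/\sigma}\ \text{ if }k'=k+1.$$
By (5) and (8),
$$\ell\le p/2,\qquad\mu=o(\ell),\qquad\theta v=o(\ell^{\sigma/2}),\qquad E/L=o(\ell^{\sigma-1}).\tag{9}$$
Suppose that target velocities are given with
$$w_j\in\big[\tfrac12c_{j-k'}\theta'v,\ 2c_{j-k'}\theta'v\big]\qquad(j\ne k').\tag{10}$$

A *bounce* is a solution of duration $\Delta=L/v$ of (1) with $F$ replaced by $U+\Phi_k$, where $\Phi_k$ consists of the terms of $\Phi$ involving $x_k$. With $C_0=2\max_jc_j$, its initial data satisfy
$$x_k=0,\quad\dot x_k=-v,\qquad x_j=y_j,\quad-C_0\theta v\le\dot x_j\le0\quad(j\ne k).\tag{11}$$
The parameters are $y_{k+1}\in[\ell,3L]$ and $y_j\in[\ell/2,3L]$ for $j\ne k,k+1$. Their defects are
$$V_j=\dot x_j(\Delta)-w_j\quad(j\ne k,k'),\qquad V_{k+1}=w_k-\dot x_k(\Delta)\quad\text{if }k'=k+1.$$

**Lemma 3.** *If all the $y_j$ are balanced, their defects vanish and the bounce solves (1) for $F$. Along it, $|x|=O(L)$ and $W=(1+o(1))E$. It ends in the nonnegative orthant, with $\dot x_{k'}=(1+o(1))v$.*

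*Proof.* We have $U=O(L^\gamma)=o(E)$ when $|x|=O(L)$. So the mechanical energy starts at $(1+o(1))E$. It decreases, by $O(EL)$ in total. Consequently
$$|\dot x|\le(1+o(1))v,\qquad|x|=O(L),\qquad x_k\ge-2p,\qquad x_k+x_j\ge-2\mu.\tag{12}$$
With $m_j=s(x_k+x_j)_-^{s-1}\ge0$, the equations are
$$\ddot x_k=\sigma(x_k)_-^{\sigma-1}+\sum_{j\ne k}m_j+f_k,\qquad\ddot x_j=m_j+f_j .$$
The vector $f$ contains the friction and $-\nabla U$. Hence $|f|=O(E+L^{\gamma-1})=O(E/R)$, and
$$|f|=o(\ell^{\sigma-1}),\qquad\int_0^\Delta|f|=o(\theta v).$$
In particular $\dot x_j\ge-O(\theta v)$ throughout, for $j\neq k$. The quantity $Q=(\dot x_k^2+2(x_k)_-^\sigma)^{1/2}$ satisfies, almost everywhere,
$$|\dot Q|\le\sum_{j\ne k}m_j+|f|.\tag{13}$$

*Step 1: the contact ends before time $\Delta$.* Up to time $\ell/(4v)$, all $x_j$ with $j\neq k$ are positive, no mirror is active, and $|x_k|\le p/7$. By (13), $\dot x_k\le-v/2$ on this interval, so $x_k$ reaches $-\ell/8$.

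Below that level, $\ddot x_k\ge c\ell^{\sigma-1}$. Thus $\dot x_k$ first vanishes at a time $t_d=O(v/\ell^{\sigma-1})=o(\Delta)$, at a depth $d=-x_k(t_d)\ge\ell/8$. By (12), the other coordinates stay positive up to $t_d$, and $x_j(t_d)\ge d-2\mu$.

Next, $\ddot x_k\ge cd^{\sigma-1}$ until $x_k=-d/2$. From then on, $\dot x_k\ge c'd^{\sigma/2}$. So $x_k$ returns to $0$ at a time $t_e$ with $t_e-t_d=O(d^{1-\sigma/2})=O(v/\ell^{\sigma-1})=o(\Delta)$. On $[t_d,t_e]$, (9) gives
$$x_j\ge d-2\mu-O(\theta vd^{1-\sigma/2})>0.$$
After $t_e$, both $x_k$ and $x_k+x_j$ increase. Hence $\Phi_k$ vanishes on $[t_e,\Delta]$.

*Step 2: the indices $j\ne k,k'$.* If $y_j=3L$, then $m_j\equiv0$ by the speed bound. This gives $\dot x_j(\Delta)\le o(\theta v)$ and $V_j<0$. Since $y_j$ is balanced, $V_j\le0$ in all cases. Therefore
$$S:=\sum_{j\ne k,k'}\int_0^\Delta m_j\le\sum_{j\ne k,k'}w_j+O(\theta v)=o(v).\tag{14}$$

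*Step 3: the case $k'=k$.* By (13) and (14), $Q=(1+o(1))v$, so $d=(1+o(1))p$. Since $t_d=O(p/v)$ and $\dot x_j=o(v)$, we get $y_j=x_j(t_d)+o(p)\ge(1-o(1))p$. No $y_j$ is at its lower end, so all defects vanish.

*Step 4: the case $k'=k+1$.* By (6), (10) and (14),
$$2S\le(\tfrac45+o(1))w_k.\tag{15}$$
If $y_{k+1}=3L$, then $m_{k+1}\equiv0$. Step 1 and (13) give $\dot x_k(\Delta)=(1+o(1))v$, so $V_{k+1}<0$.

Suppose now that $y_{k+1}=\ell$, and put $\xi=x_k+x_{k+1}$. On $[0,3\ell/v]$, the integral of the wall force is $O(\ell^\sigma/v)=o(\theta'v)$. The force $m_{k+1}$ cancels in the derivatives of
$$(\dot\xi^2+4\xi_-^s)^{1/2}\qquad\text{and}\qquad\dot x_{k+1}-\dot x_k .$$
Both quantities therefore stay within $S+o(\theta'v)$ of $v$ on this interval. In particular, $\xi$ reaches $0$ at time $(1+o(1))\ell/v$.

Its excursion below $0$ lasts $O(\mu/v)$. Indeed, $m_{k+1}\ge cE/\mu$ when $4\xi_-^s\ge v^2/2$, and $\int m_{k+1}=O(v)$, so these times have measure $O(\mu/v)$. At all other times $|\dot\xi|\ge v/2$. The claim follows because $\dot\xi$ is nondecreasing up to an error $o(v)$, and $\xi\ge-2\mu$.

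At time $3\ell/v$ we thus have $\xi>0$ and $|\dot\xi-v|\le S+o(\theta'v)$, and this mirror is never active again. At the same time $|\dot x_k|\le S+o(\theta'v)$. Since $\ell^{\sigma/2}=o(\theta'v)$, the same bound holds for $Q$. Now (13) and (15) give
$$\dot x_k(\Delta)\le2S+o(\theta'v)<w_k,$$
so $V_{k+1}>0$. The signs at the two ends show that a balanced $y_{k+1}$ has $V_{k+1}=0$.

Finally, suppose $y_j=\ell/2$ for some $j\ne k,k+1$. Up to time $2\ell/(3v)$ we have $m_{k+1}=0$, because $2\sqrt2/3<1$. On this interval $\dot x_k+\dot x_j=-(1+o(1))v$ by (14). So $x_k+x_j$ reaches $-\ell/6+o(\ell)$, contradicting (12). Hence $V_j=0$.

*Step 5: conclusion.* We now have $\dot x_j(\Delta)=w_j$ for all $j\ne k'$. The energy estimate and the lower bounds on the velocities give $\dot x_{k'}(\Delta)=(1+o(1))v$. On $[t_e,\Delta]$ the velocities vary by $o(\theta v)$, so they are all positive. With Step 1, this shows that $x_j>0$ throughout for $j\ne k$. Hence $\Phi-\Phi_k$ and its gradient vanish along the bounce. ∎

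**Flights.** Let $E$ be admissible for $k$. A *flight* is a solution of (1) with $F$ replaced by $U$. It starts in the nonnegative orthant, with
$$|x|=O(L),\qquad\dot x_k=(1+o(1))v,\qquad\dot x_j=w_j\quad(j\ne k).$$
Its parameters are its duration $T\in[v/a_k,3v/a_k]$ and the $w_j$, which range over (10) with $k'=k$. Given target positions $0\le y_j'=O(L)$, the defect of $T$ is $x_k(T)$, and the defect of $w_j$ is $y'_j-x_j(T)$.

**Lemma 4.** *If $T$ and the $w_j$ are balanced, their defects vanish and the flight solves (1) for $F$. Moreover $T=(2+o(1))v/a_k$. With $\tau=a_kt/v$ and $j\neq k$,*
$$W=(1+o(1))E,\quad\dot x_k=(1-\tau+o(1))v,\quad x_k=O(R),\quad x_j=O(\theta R),\quad\dot x_j=O(\theta v),$$
*and $\dot x_j(T)=-(c_{j-k}+o(1))\theta v$.*

*Proof.* Put $X=x_k/R$ and $Y_j=x_j/(\theta R)$. In the variable $\tau$,
$$X''+\epsilon X'=-\frac{2\partial_kU}{a_k},\qquad Y_j''+\epsilon Y_j'=-\frac{2\partial_jU}{\theta a_k},\qquad0\le\epsilon(\tau)=O(R).$$
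Initially $X$ and $Y_j$ are $o(1)$, $X'=2+o(1)$, and $Y_j'=2w_j/(\theta v)$. All partial derivatives of $U$ are nonnegative. So $X'$ and $Y_j'$, multiplied by the integrating factor $\exp\int\epsilon=1+o(1)$, are nonincreasing. In particular $X$ and the $Y_j$ are bounded above.

By (7) and (8),
$$g_j'(x_j)\le\theta^{\gamma-1+o(1)}a_k,\qquad\frac{g_j(x_j)}{g_k(x_k)}\le\theta^{\gamma/2+o(1)}\ \text{ when }X\ge\theta^{1/2}.\tag{16}$$
Also $g_k'=(1+o(1))a_k$ on $[3\eta_k,\eta_{k-n}]$, and $\partial_kG_0=O(\theta a_k)$. Thus $0\le\partial_kU\le(1+o(1))a_k$ throughout, and $\partial_kU=(1+o(1))a_k$ when $X\ge\max(\theta^{1/2},3\eta_k/R)$. This threshold tends to $0$.

The upper bound on the force gives $X\ge2\tau-\tau^2-o(1)$. The asymptotic equality then shows that $X$ is $o(1)$-close to $2\tau-\tau^2$ in $C^1$ up to its return to $0$, after which it is negative. The defect of $T$ is therefore positive at the lower end and negative at the upper end. So it vanishes, and the flight ends at $\tau_*=2+o(1)$.

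We have $X<\theta^{1/2}$ only during a time $O(\theta^{1/2})$. Since $\gamma>3/2$, (16) gives
$$\int_0^{\tau_*}\frac{\partial_jG}{\theta a_k}\,d\tau\le\theta^{\gamma-3/2+o(1)}+\theta^{3\gamma/2-2+o(1)}=o(1).$$
Moreover $\partial_jG_0=O(R^{n-1})$ and $R^{n-1}=\theta a_k$, so the $Y_j$ are bounded. By homogeneity, $\partial_jG_0/(\theta a_k)=c_{j-k}X^{n-1}/\beta+o(1)$. Integrating,
$$Y_j(\tau_*)=4\Big(\frac{w_j}{\theta v}-c_{j-k}\Big)+o(1),\qquad Y_j'(\tau_*)=\frac{2w_j}{\theta v}-4c_{j-k}+o(1).$$
Since $y_j'=o(\theta R)$, the defect of $w_j$ is positive at the lower end and negative at the upper end. So it vanishes, and $w_j=(c_{j-k}+o(1))\theta v$.

Each coordinate is nonnegative at both ends of the flight, and its velocity cannot pass from negative to positive. The flight thus stays in the orthant, where $\Phi=0$ and $\nabla\Phi=0$. The loss of energy is $O(ER)$, and the stated estimates follow. ∎

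### 2.3 Sublevel sets along a bounded solution

Now let $F$ be any convex $C^1$ function with a minimizer, and let $x$ be a bounded solution. Take a closed ball $\mathcal B$ whose interior contains the closure of the trajectory, and let $M=\mathcal B\cap\operatorname{argmin}F$.

If $b=3$, we put the origin at $\lim x(t)$. If $b<3$, we put it at the centroid of $M$ in its affine hull, so that $-M/n\subset M$ by Minkowski's classical inclusion. In both cases $0$ is interior to $\mathcal B$. We assume $H>0$, since otherwise $F(x(t))$ is eventually zero. Set
$$K(h)=\mathcal B\cap\{F\le h\},\qquad h_i=2^{-\lambda i}H(2^i),\qquad K_i=K(h_i),$$
$$\varepsilon_i=1-\frac{H(2^{i+1})}{H(2^i)},\qquad\zeta_i=\frac{\sup_{t\ge2^i}|x(t)|}{4^ih_i}.$$
Then $x(t)\in K_i$ for $t\ge2^i$.

Fix a smooth probability density $\chi$ supported in $(1,2)$. Write $\mathbb E_i$ and $\mathbb P_i$ for the mean and the probability with density $2^{-i}\chi(2^{-i}t)$, and put $g=\nabla F(x(t))$. Below, $i\to\infty$ **along indices for which $\zeta_i\to0$**. Unless stated otherwise, the constants $c,C$ depend only on $n$, $b$ and, where it occurs, $s$.

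**Lemma 5.** *There is $c_0\in(0,\frac1{10}]$ such that the following hold for large $i$ with $\varepsilon_i\le c_0$.*

1. *$\mathbb E_iD\le C\varepsilon_ih_i$ and $\mathbb E_ig=o(h_i)$.*
2. *For $0<u\le\frac1{10}$, $\mathbb P_i(F\le uh_i)\le C(u+\varepsilon_i)+o(1)$. In particular $\mathbb P_i(F\ge c_0h_i)\ge\frac12$.*
3. *For every $h\in(0,h_i]$ there is $t\in[2^i,2^{i+1}]$ at which*
$$\langle g,x\rangle\ge F(x)\ge c_0h_i,\qquad D\le C\varepsilon_ih_i,\qquad\sup_{z\in K(h)}|\langle g,z\rangle|\le C(h+\varepsilon_ih_i)+o(h_i).$$

*Proof.* The bound on $D$ follows from (4). Integration by parts gives, for $q$ with locally Lipschitz derivative,
$$\Big|\mathbb E_i\Big(\ddot q+\frac bt\dot q\Big)\Big|\le C4^{-i}\sup_{t\geq 2^i}|q|.\tag{17}$$
With $q=x$, this gives $\mathbb E_ig=o(h_i)$.

Let $\Pi$ be the projection onto $K(uh_i)$, and take $q=\frac12|x|^2-\frac12|x-\Pi x|^2$. Then $|q|\le|x|^2/2$ and $\dot q=\langle\Pi x,\dot x\rangle$. By the monotonicity of $\Pi$ and (3), almost everywhere,
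$$\ddot q+\frac bt\dot q=\Big\langle\frac d{dt}\Pi x,\dot x\Big\rangle-\langle\Pi x,g\rangle\ge|\dot x|^2\mathbf 1_{\{F\le uh_i\}}-uh_i-D.$$
On $[2^i,2^{i+1}]$ we have $|x|^2/t^2=o(h_i)$, so $W=t^{-\lambda}H+o(h_i)\ge h_i/5$. Hence $|\dot x|^2\ge h_i/5$ when $F\le uh_i$. Now (17) proves the second point, for $c_0$ small enough.

For $z\in K(h)$, (3) implies
$$|\langle g,z\rangle|\le2h+2D-\langle g,z\rangle.\tag{18}$$
Choose $z_1,\dots,z_n\in K(h)$ maximizing $|\det(z_1,\dots,z_n)|$. By Cramer's rule, every point of $K(h)$ has coordinates in $[-1,1]$ in this basis. Average (18) for each $z_l$, and combine Markov's inequality with the first two points. This gives the third. ∎

Let $\Gamma_i=\max\{|\det(z_1,\dots,z_n)|:z_l\in K_i\}$, which is comparable to the volume of $K_i$. The next lemma says that (2) can only be achieved if these volumes are small.

**Lemma 6.** *If $\lim H>0$, then $\zeta_i\to0$, $\sum\varepsilon_i<\infty$ and $\sup_i\Gamma_i/h_i<\infty$.*

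*Proof.* The first two assertions are immediate, using $x(t)\to0$ when $b=3$. Also $1/5\le h_{i+1}/h_i\le2^{-\lambda}$ for large $i$. In this proof, constants may depend on the solution.

*Step 1: a summed estimate.* For integers $J\geq1$ and $m\ge i_0+J$, and for $z\in K_m$, we claim that
$$\sum_{i=i_0}^{m-J}\frac{\mathbb E_i|\langle g,z\rangle|}{h_i}\le C2^{-\lambda J}+o(1)\quad\text{as }i_0\to\infty,\tag{19}$$
uniformly in $J$, $m$ and $z$. Take a cutoff $0\le\tilde\chi\le1$, equal to $1$ on $[2^{i_0},2^{m-J+1}]$ and supported in $[2^{i_0-1},2^{m-J+2}]$, with $\tilde\chi^{(l)}=O(t^{-l})$. By (18), the sum is at most
$$C\int\tilde\chi\,t^{\lambda-1}\big(2h_m+2D-\langle g,z\rangle\big)\,dt.$$
The first term is $O(2^{-\lambda J})$, and the second is $o(1)$ by (4). The third integral equals
$$\int\big[(\tilde\chi t^{\lambda-1})''-b(\tilde\chi t^{\lambda-2})'\big]\langle x,z\rangle\,dt .$$
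The bracket is $O(t^{\lambda-3})$, which is integrable if $b<3$. If $b=3$, the bracket is supported in two dyadic intervals, and $x\to0$. This proves (19).

*Step 2: choice of a linear form.* Suppose that $\Gamma_i/h_i$ is unbounded. Given $i_0$ and $J$, there are arbitrarily large $m$ such that
$$\Gamma_i/h_i\le\Gamma_m/h_m\qquad(i_0\le i\le m).\tag{20}$$
Let $z_1,\dots,z_n\in K_m$ realize $\Gamma_m$. Apply Lemma 5.3 with $i=m-J$ and $h=h_m$. For $m$ large, it gives $x\in K_{m-J}$ with $\langle g,x\rangle\ge c_0h_{m-J}$ and $|\langle g,z_l\rangle|\le Ch_m$. Some coordinate of $x$ in the basis $(z_l)$, say the first, thus has modulus at least $c_1h_{m-J}/h_m$. Here $c_1>0$ does not depend on $i_0$, $J$ or $m$.

Let $\phi$ be $\pm h_m$ times this coordinate, and put $\omega_i=h_i^{-1}\max_{K_i}\phi$. Choose the sign so that $\omega_{m-J}\ge c_1$. By (20) and Cramer's rule, $|\phi|\le h_i$ on $K_i$ for $i_0\le i\le m$. If $y_i$ maximizes $\phi$ on $K_i$, then
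$$\Gamma_i\ge|\det(y_i,z_2,\dots,z_n)|=\omega_i\frac{h_i}{h_m}\Gamma_m\ge\omega_i\Gamma_i.\tag{21}$$

*Step 3: backward induction.* By Lemma 5.2, fix $u>0$ such that $\mathbb P_i(F\le uh_i)\le c_0c_1/40$ for large $i$. Then fix an integer $q$ with $2^{-\lambda q}\le u$. Put
$$\rho_i=h_i^{-1}\,\mathbb E_i\Big(D+\sum_l|\langle g,z_l\rangle|\Big).$$
By (19), $\sum_{i=i_0}^{m-J}\rho_i$ is as small as we wish once $i_0$ and $J$ are large.

Let $j=i+q<m-J$ with $i\ge i_0$, and assume $\omega_{j+1}\ge c_1/2$. We show that
$$\omega_j\ge(1-C_q\rho_i)\,\omega_{j+1}.\tag{22}$$
Since $K_{j+1}\subset K_i$, we have $\omega_i\ge5^{-q-1}c_1/2$. On $[2^i,2^{i+1}]$, define
$$\alpha=\frac{\langle g,y_i\rangle}{\phi(y_i)},\qquad r=D+\frac1{\omega_i}\sum_{l\ge2}|\langle g,z_l\rangle| .$$
Then $\mathbb E_i\alpha=o(1)$ and $\mathbb E_ir\le C_q\rho_ih_i$. By (21), points of $K_i$ have coordinates at most $1/\omega_i$ in modulus in the basis $(y_i,z_2,\dots,z_n)$. Hence $|\langle g,y\rangle-\alpha\phi(y)|\le r-D$ on $K_i$. Applying this at $x(t)$, and at $y_{j+1}$ together with (3), gives
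$$\alpha\phi(x)\ge F(x)-r,\qquad\alpha\,\omega_{j+1}\le1+\frac r{h_{j+1}}.\tag{23}$$

The first inequality yields $\mathbb E_i|\alpha|\ge c_0/2-C_q\rho_i$, and so $\mathbb E_i\alpha_+\ge c_0/5$. The second then yields $\mathbb P_i(\alpha>0)\ge c_0c_1/20$. By the choice of $u$ and Markov's inequality, there is a time at which
$$\alpha>0,\qquad F(x)\ge uh_i\ge h_j,\qquad r\le C_q\rho_ih_i.$$
At that time, $h_jx/F(x)\in K_j$ by convexity. So (23) gives $\alpha\omega_j\ge1-r/h_j$. Comparing with the second inequality of (23) proves (22).

Fix $i_0$ and $J$ so large that $C_q\sum\rho_i\le1/2$. Starting from $\omega_{m-J}\ge c_1$, induction with (22) gives $\omega_{i_0+q}\ge c_1/2$. By (21),
$$\frac{\Gamma_m}{h_m}\le\frac2{c_1}\,\frac{\Gamma_{i_0+q}}{h_{i_0+q}}$$
for all large $m$ satisfying (20). This contradicts unboundedness. ∎

**Adapted coordinates.** Assume now that $F\in C^s$ with $s>1$. If $s$ is an integer, locally Lipschitz derivatives of order $s-1$ suffice. Call *orders* the number $s$ and the integers in $[2,s)$.

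For each order $d$, convexity shows that
$$Z_d=\{z:F(\tau z)=O(|\tau|^d)\text{ as }\tau\to0\}$$
is a subspace. These subspaces decrease, and the first is $\mathbb R^n$. For $d<s$, Taylor's formula gives, on $Z_d$,
$$N_d(z):=\lim_{\tau\to0}\frac{F(\tau z)}{|\tau|^d}=\frac{\partial_z^dF(0)}{d!}.$$
This function is convex, even and $d$-homogeneous. So $N_d^{1/d}$ is a seminorm, and its kernel is the next subspace.

Lift an Auerbach basis of each of the resulting normed quotients. Complete these vectors by a basis of $Z_s$, scaled so that $F(\tau z)\le|\tau|^s$ near $\tau=0$ for each of its vectors. We use coordinates in this basis, and write $d_l$ for the order of the $l$-th vector. A basis vector of order $d<s$ has $N_d=1$, and $N_d(z)\ge\|z\|_\infty^d$ on the span of these vectors. Set
$$S(h)=K(h)-K(h),\qquad Q(h)=\prod_l[-h^{1/d_l},h^{1/d_l}],\qquad P(h)=[-h^{1/s},h^{1/s}]^n .$$
By convexity, $F(z)\le C\sum_l|z_l|^{d_l}$ near $0$. For small $h$, it follows that $cQ(h)\subset K(h)$. Applying (3) to $\tau z$ also gives
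$$\sup_{z\in Q(h)}|\langle g,z\rangle|\le C\tau^{\min(s,2)-1}h+\frac D\tau\qquad(0<\tau\le1).\tag{24}$$
In the next two lemmas, the constants may also depend on $F$ and $\mathcal B$ when $b=3$.

**Lemma 7.** *For small $h$, $S(h)\cap P(h)\subset C\,Q(h)$.*

*Proof.* Let $\Sigma$ be the set of cluster points, as $h\to0$, of the vectors $(z_lh^{-1/d_l})_l$ with $z\in S(h)$. Since $cQ(h)\subset S(h)$,
$$w\in\Sigma,\ \ \|w'\|_\infty\le A\quad\Longrightarrow\quad\frac{w-w'}{1+A/c}\in\Sigma.\tag{25}$$

Suppose that $w\in\Sigma$ has no component of order greater than $d$, where $d<s$. Let $w'$ be its part of order $d$. Along a sequence $h\to0$, the vector $(w_lh^{1/d_l})_l=h^{1/d}(w'+o(1))$ belongs to $2S(h)$. So $K(h)$ contains a segment whose endpoints differ by half this vector. Along a subsequence, these segments shrink to a point $y\in M$.

If $b<3$, apply the homothety with center $-y/n\in M$ and ratio $1/(n+1)$. It maps $K(h)$ into itself and $y$ to $0$. The $d$-th finite difference of $F$ along the image segment is at most $2^dh$. It also equals
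$$h\,\big(d(2n+2)\big)^{-d}\big(d!\,N_d(w')+o(1)\big).$$
Hence $\|w'\|_\infty\le C$. If $b=3$, use instead a homothety centered at $0$ with a fixed small ratio. Continuity of the derivatives of order $d$ gives the same conclusion.

By (25), we may now remove the components of $w$ one order at a time, from the highest down. This shows that $\|w\|_\infty\le C$ for every $w\in\Sigma$ whose components of order $s$ are at most $1$ in modulus. If the inclusion failed with the constant $C+1$ along a sequence $h\to0$, scaling down would produce such a $w$ of norm $C+1$. ∎

Put $\Psi(h)=\operatorname{vol}(S(h)+P(h))$, with the volume computed in the adapted coordinates. This function is nondecreasing, and
$$\Psi(h)\ge h^{n/s}.\tag{26}$$
Let $\beta=0$ if all $d_l$ equal $s$, and $\beta=1/s$ otherwise.

**Lemma 8.** *For every $\Lambda>1$ there is $\varepsilon>0$ such that, for large $i$ with $\varepsilon_i\le\varepsilon$,*
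$$\Psi(h_i/\Lambda)\le C\Lambda^{-1-\beta}\,\Psi(h_i).$$
*The constant $C$ does not depend on $\Lambda$. If $b<3$, then $\varepsilon$ depends only on $\Lambda,n,s,b$.*

*Proof.* For symmetric convex bodies $A'\subset A$ and a nonzero linear form $f$,
$$\frac{\operatorname{vol}A'}{\operatorname{vol}A}\le n\,\frac{\max_{A'}f}{\max_Af}.\tag{27}$$
Indeed, by Brunn's theorem the largest section of $A'$ parallel to $\ker f$ is the central one, and $A$ contains a double cone over its own central section.

Write $h=h_i$, and take the time given by Lemma 5.3 for the level $h/\Lambda$. If $\varepsilon\le\min(c_0,1/\Lambda)$, then $|\langle g,\cdot\rangle|\le Ch/\Lambda$ on $S(h/\Lambda)$. Take $\tau=\sqrt\varepsilon$ in (24) and use Lemma 7. For $\varepsilon$ small enough, we get $|\langle g,\cdot\rangle|\le c_0h/(2\Lambda)$ on $S(h)\cap P(h)$.

The support function of this intersection is the infimal convolution of the two support functions. So $g=g'+g''$ with
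$$\max_{P(h)}\langle g',\cdot\rangle+\max_{S(h)}\langle g'',\cdot\rangle\le\frac{c_0h}{2\Lambda}.$$
The form $\langle g',\cdot\rangle$ is at least $c_0h/2$ at $x\in S(h)$. It is at most $Ch/\Lambda$ on $A'=S(h/\Lambda)+P(h)$. By (27), $\operatorname{vol}A'\le C\Lambda^{-1}\Psi(h)$. This proves the lemma when $\beta=0$.

Suppose that some $d_l<s$. By Lemma 7, $S(h)$ meets the $l$-th axis in a segment of length $O(h^{1/d_l})=o(h^{1/s})$. Separation gives a linear form $f$, depending on $h$, with $\max_{S(h)}f=o(\max_{P(h)}f)$. Applying (27) again, we obtain $\Psi(h/\Lambda)\le2n\Lambda^{-1/s}\operatorname{vol}A'$. ∎

## 3 Proof of Proposition 1

### The first point

We use the function and the notation of Section 2.2. The function does not depend on $b$.

*A schedule.* Fix a large integer $k_1$, and set $k_0=k_1$ and $\bar t_1=B_{k_1}^{-1/\lambda}$. Define $k_i\geq k_1$ and $\bar t_{i+1}$ successively by
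$$B_{k_i+1}<\bar t_i^{-\lambda}\le B_{k_i},\qquad\bar t_{i+1}^{\,1+\lambda/2}=\bar t_i^{\,1+\lambda/2}+\frac{\sqrt2\,(2+\lambda)}{a_{k_i}}.\tag{28}$$
Since $\lambda\le2$, we have $\bar t_{i+1}/\bar t_i=1+O(\eta_{k_i-n})$. Hence $k_{i+1}-k_i\in\{0,1\}$. Both $\bar t_i$ and $k_i$ tend to infinity. Every energy in $I_i=[\bar t_i^{-\lambda}/2,\,2\bar t_i^{-\lambda}]$ is admissible for $k_{i-1}$ and $k_i$.

*A path with possible jumps.* Start at $t_1=\bar t_1$ with velocity $-\sqrt{2B_{k_1}}\,e_{k_1}$. Cycle $i$ begins at time $t_i$, with the velocity inherited from the previous cycle. Write $k=k_{i-1}$ and $k'=k_i$. Let $E_i$ be the point of $I_i$ nearest to $\dot x_k(t_i)^2/2$. It determines the scales and the parameter intervals of the cycle, which has two parts.

1. Reset the position to $x_k=0$, $x_j=y_j$. Follow the equation with potential $U+\Phi_k$ for the time $\Delta$.
2. Reset $\dot x_j$ to $w_j$ for $j\ne k'$. Follow the equation with potential $U$ for a time $T\in[v/a_{k'},3v/a_{k'}]$.

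Set $t_{i+1}=t_i+\Delta+T$. The defects are those of a bounce from $k$ to $k'$ and of a flight of index $k'$. The targets $y_j'$ are the parameters $y_j$ of the next cycle.

*All parameters can be balanced simultaneously.* Identify each parameter interval affinely with $[0,1]$, and parametrize each piece by $[0,1]$. Given parameters and a trial path for every piece, evaluate the gradients along the trial paths. Then solve the resulting linear equations in succession, with the resets above.

The gradients are bounded and $E_i\in I_i$. So the new paths of cycle $i$ have sup norms and Lipschitz constants bounded in terms of $i$ alone. We restrict the trial paths to the corresponding compact convex subsets of $C([0,1];\mathbb R^n)$.

Replace the trial paths by the new paths, and each parameter $z$ by the projection of $z+V$ onto $[0,1]$. Each output depends continuously on finitely many inputs. We thus have a continuous self-map of a product of compact convex sets, and the Schauder–Tychonoff theorem gives a fixed point. At that point, every piece solves its equation and every parameter is balanced.

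*The fixed point has no jumps.* We prove by induction on $i$ that the path solves (1) on $[t_1,t_i]$ and that, for all $l\le i$,
$$t_l/\bar t_l\in[\tfrac12,2]\quad\text{and (11) holds at }t_l\text{ with }E=E_l,\ k=k_{l-1}.\tag{29}$$
This is true for $i=1$. Assume it for $i$. Then $\sqrt{2E_l}\,t_l\ge1/2$, so Lemmas 3 and 4 apply to the cycles $l\le i$. All their defects vanish, and the path solves (1) on $[t_1,t_{i+1}]$.

We estimate the decrease of $H$ during cycle $l$, using the scales of $E=E_l$ and $k=k_l$. During the bounce $D=O(E)$, and $\Delta=O(\theta T)$. During the flight,
$$D=(n-1)G_0+\sum_j\frac{g_j(x_j)}G\big(x_jg_j'(x_j)-g_j(x_j)\big).$$
The first term is $O(\theta E)$. The terms with $j\ne k$ are $O((\theta R)^\gamma)=O(\theta E)$. Since $0\le r\psi'(r)-\psi(r)\le2$ and $x_k<\eta_{k-n}$, the term $j=k$ is $O(a_k\eta_k)=O(E\eta_k/R)$. Throughout the cycle, $|x|^2/t^2=O(R^2E)$ and $t^\lambda E=O(1)$. So (4) and (8) give
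$$0\le H(t_l)-H(t_{l+1})\le Cke^{-2(n-\gamma)k}\log\frac{t_{l+1}}{t_l}.$$
By (28) and (29), these logarithms sum to $O(k)$ over the cycles $l\le i$ with $k_l=k$. The total decrease of $H$ is therefore at most
$$C\sum_{k\ge k_1}k^2e^{-2(n-\gamma)k},$$
which tends to $0$ as $k_1\to\infty$.

In the rest of the induction, $o(1)$ refers to $k_1\to\infty$, uniformly in $i$. On each cycle $H=(1+o(1))t^\lambda W$, and $H(t_1)=1+o(1)$. Hence $H=1+o(1)$ on $[t_1,t_{i+1}]$, and $E_l=(1+o(1))t_l^{-\lambda}$ for $l\le i$. Lemma 4 gives
$$t_{l+1}-t_l=(2\sqrt2+o(1))\frac{t_l^{-\lambda/2}}{a_{k_l}}=o(t_l).$$
Thus $t_l^{1+\lambda/2}$ has the increments in (28), up to a factor $1+o(1)$. Summing them gives $t_{i+1}=(1+o(1))\bar t_{i+1}$.

By Lemma 4 again, $\dot x_{k_i}(t_{i+1})$ is negative and
$$\tfrac12\dot x_{k_i}(t_{i+1})^2=(1+o(1))E_i=(1+o(1))\bar t_{i+1}^{-\lambda}.$$
This number lies in $I_{i+1}$, so it equals $E_{i+1}$. The final transverse velocities in Lemma 4 satisfy (11). For $k_1$ large enough, the induction is complete.

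*Conclusion.* We have a solution on $[t_1,\infty)$ along which $H$ decreases to some $K_0>0$. Since $\nabla F$ is bounded and continuous, it extends backward to any $t_0>0$. As $i\to\infty$, the errors in Lemmas 3 and 4 tend to zero. So $t^\lambda W\to K_0$, and during the flights
$$t^\lambda F(x(t))=t^\lambda\big(W-\tfrac12|\dot x|^2\big)=K_0(2\tau-\tau^2)+o(1).$$
The bounces occupy a vanishing fraction of the time, and $t_{i+1}/t_i\to1$. The inequality $2\tau-\tau^2\ge r$ holds on a fraction $\sqrt{1-r}$ of $[0,2]$. With Lemma 2, this proves the first point.

### The second point

We use the notation of Section 2.3. Suppose that $t^\lambda F(x(t))$ does not tend to $0$. Then $\lim H>0$, so Lemma 6 applies and $h_i$ is comparable to $2^{-\lambda i}$.

If $n=1$, then $F(z)=o(|z|)$ implies $\Gamma_i/h_i\to\infty$, contradicting Lemma 6. Let $n\ge2$ and $s=n$. There are two cases.

1. *Some $d_l<n$.* Take $\Lambda=2^{\lambda J}$ with $J$ a large integer. Since $h_{i+J}\le h_i/\Lambda$, Lemma 8 gives $\Psi(h_{i+J})\le\Lambda^{-1-1/(2n)}\Psi(h_i)$ for all large $i$. Iterating contradicts (26).

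2. *All $d_l=n$.* Then $K_i$ contains the cube $cQ(h_i)$, whose side is of order $h_i^{1/n}$. Take determinants of a point of $K_i$ with $n-1$ half-axes of this cube. Since $\Gamma_i=O(h_i)$, we get $K_i\subset C'Q(h_i)$ for some $C'$. At the time given by Lemma 5.3 we have $D=o(h_i)$. So (24) yields $\langle g,x\rangle=o(h_i)$, contradicting $\langle g,x\rangle\ge c_0h_i$.

### The third point

Let $b<3$ and $s>n$. Fix $\eta\in(0,\frac12)$ with $(1-\eta)(1-2\eta)>n/s$. Choose an integer $J$ such that $\Lambda=2^{\lambda J}$ satisfies $C\le\Lambda^\eta$, where $C$ is the constant of Lemma 8. Let $\varepsilon$ be given by that lemma. Finally, choose $\delta>0$ with
$$\delta<\eta(2-\lambda),\qquad\delta J\le\eta\varepsilon,\qquad\Big(1+\frac\delta\lambda\Big)\frac ns<(1-\eta)(1-2\eta).$$
These choices depend only on $n$, $s$ and $b$.

Suppose that $H(2^{NJ})\ge2^{-\delta NJ}$ for infinitely many integers $N$. For such $N$, consider the indices $i=lJ$ with $\eta N\le l<N$. They satisfy $H(2^i)\ge2^{-\delta i/\eta}$, so $\zeta_i\to0$ along them.

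Each of these indices with $\varepsilon_i>\varepsilon$ lowers $\log H$ by at least $\varepsilon$. There are therefore at most $\delta NJ/\varepsilon+O(1)\le\eta N+O(1)$ of them. For the others, Lemma 8 gives $\Psi(h_{i+J})\le\Lambda^{-(1-\eta)}\Psi(h_i)$. Since $\Psi(h_i)$ is nonincreasing in $i$,
$$\Psi(h_{NJ})=O\big(\Lambda^{-(1-\eta)(1-2\eta)N}\big).$$
On the other hand, (26) gives $\Psi(h_{NJ})\ge\Lambda^{-(1+\delta/\lambda)nN/s}$. For large $N$, this contradicts the choice of $\delta$.

Hence $H(2^{NJ})<2^{-\delta NJ}$ for all large $N$. By monotonicity $H(t)=O(t^{-\delta})$, and
$$F(x(t))\le t^{-\lambda}H(t)=O(t^{-2b/3-\delta}).\qquad∎$$

## References

[1] *The optimal decay for the solution of the Monotone Inclusion associated to FISTA for b ≤ 3 is 2b/3.* Preprint hal-01565933, 2017.

[2] V. Apidopoulos, J.-F. Aujol, Ch. Dossal. The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case b ≤ 3. *SIAM J. Optim.* 28, 2018.

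[3] H. Attouch, Z. Chbani, H. Riahi. Rate of convergence of the Nesterov accelerated gradient method in the subcritical case α ≤ 3. *ESAIM: COCV* 25, 2019.

[4] J.-F. Aujol, Ch. Dossal. Optimal rate of convergence of an ODE associated to the Fast Gradient Descent schemes for b > 0. Preprint hal-01547251, 2017.

[5] J.-F. Aujol, Ch. Dossal, A. Rondepierre. Optimal convergence rates for Nesterov acceleration. *SIAM J. Optim.* 29, 2019.

[6] A. Beck, M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM J. Imaging Sci.* 2, 2009.

[7] R. I. Boţ, J. Fadili, D.-K. Nguyen. The iterates of Nesterov's accelerated algorithm converge in the critical regimes. arXiv:2510.22715, 2025.

[8] V. Gelfreich, D. Turaev. Unbounded energy growth in Hamiltonian systems with a slowly varying parameter. *Comm. Math. Phys.* 283, 2008.

[9] U. Jang, E. K. Ryu. Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof. arXiv:2510.23513, 2025.

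[10] P. Morteza. Nonconvergent Nesterov trajectories for smooth convex objectives. arXiv:2612.36924, 2026.

[11] Y. Nesterov. A method of solving a convex programming problem with convergence rate O(1/k²). *Soviet Math. Dokl.* 27, 1983.

[12] E. K. Ryu. Nesterov flow may travel infinitely long to converge to a minimizer. arXiv:2604.06651, 2026.

[13] W. Su, S. Boyd, E. J. Candès. A differential equation for modeling Nesterov's accelerated gradient method: theory and insights. *J. Mach. Learn. Res.* 17, 2016.

[14] P. Zgliczyński, M. Gidea. Covering relations for multidimensional dynamical systems. *J. Differential Equations* 202, 2004.
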